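# A Short Proof of the Complexity Bound for the DOD-DL-ROM, without Regularity of the Optimal Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotowski and Ohlberger bounded the size of a reduced order model based on the Deep Orthogonal Decomposition (DOD) that reaches a prescribed relative error with high probability. This contribution gives a short, self-contained proof of their theorem. Instead of approximating the optimal basis as a function of the parameters, we freeze the solution on a grid and store finitely many bases and latent codes. The argument needs Taylor's formula, Chebyshev's inequality and dominated convergence, but no approximation theorem for neural networks. It also gives a stronger statement: the Lipschitz assumption on the optimal DOD is removed, the depth does not depend on the tolerance, all logarithmic factors disappear, and the decoder exponent improves from $n/(s-1)$ to $n/s$.

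## 1 Introduction

Reduced Order Models (ROMs) replace expensive simulations of parametric PDEs by surrogates that are cheap to evaluate. When fronts move with time or with a geometric parameter, no single small linear space captures all solutions. It is then natural to let a neural network adapt the space, and to ask how large the networks must be.

Early adaptive methods partition the parameter domain and attach a reduced basis to each part [1, 2]. Among the deep learning approaches, the *POD-DL-ROM* [3] combines a global Proper Orthogonal Decomposition (POD) with an autoencoder. Its complexity was bounded by Brivio et al. [4], using the approximation theorems of Yarotsky [5] and Gühring et al. [6]. The *Deep Orthogonal Decomposition* of Franco et al. [7] replaces the global basis by a matrix-valued network.

Kotowski and Ohlberger [8] joined these two ideas in the *DOD-DL-ROM*. Their main complexity result is [8, Theorem 5], and we know of no proof other than theirs. It passes through a measurable selection of optimal bases, a Lipschitz estimate for the projection error, an error decomposition with a uniform law of large numbers, and the results of [4, 5, 6]. It also assumes that the optimal basis is Lipschitz in the parameters, and the study of this regularity is left open in [8]. The assumption is restrictive, since singular vectors can jump where singular values cross [9].

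In this article, we use the observation that the optimal basis need not be approximated at all. The solution is Lipschitz, so a basis that is good at one point of a small cell is good on the whole cell. Two of the three networks thereby become look-up tables, and the sampling analysis reduces to counting the samples in each cell. Since a table can store any latent code, the decoder need not approximate a given map either. It only has to pass close to the required vectors.

The building blocks are known. Cellwise constant bases go back to [1, 2]. Local Taylor expansions and ReLU cut-offs appear in [5] and in Petersen and Voigtlaender [10], who obtain fixed-depth rates in $L^p$. Space-filling curves made of tent maps, and the passage from step functions to ReLU networks by a limit, are found in Bailey and Telgarsky [11]. Our contribution is to combine them so that the intermediate results of [8] are no longer needed.

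Section 2 describes the problem and Section 3 the model. Section 4 proves the complexity bound and compares it with the original statement. The auxiliary proofs are collected in Appendix A.

## 2 Mathematical Formulation of the Problem

Let $\Theta\subset\mathbb R^p$ and $\Theta'\subset\mathbb R^q$ be compact sets of positive measure, and let $T>0$. We abbreviate
$$x=(\mu,t)\in X:=\Theta\times[0,T],\qquad \Omega:=X\times\Theta'.$$
The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set.

The full order solution $u_h^{\mu,\nu,t}\in\mathbb R^{N_h}$ is measured in the norm $\|v\|=(v^T\mathbb Gv)^{1/2}$ of the mass matrix $\mathbb G$. As in [8, Theorem 5], the pre-reduction dimension is $N_A=N_h$, so the pre-reduction matrix $\mathbb A$ is square with $\mathbb A^T\mathbb G\mathbb A=\mathbb I$. Setting
$$u(x,\nu):=\mathbb A^T\mathbb G\,u_h^{\mu,\nu,t}\in\mathbb R^{N_A},$$
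we have $\|u_h^{\mu,\nu,t}-\mathbb Av\|=|u(x,\nu)-v|$ for all $v$. We may therefore work in Euclidean coordinates. The relative error of a surrogate $\mathbb A\hat u$ is
$$\mathcal E_R(\hat u):=\left(\int_\Omega\frac{|u-\hat u|^2}{|u|^2}\,d(x,\nu)\right)^{1/2}.$$

**Assumption 1.** The sample $\mathcal P_2=(\nu_1,\dots,\nu_{N_{s_2}})$ is drawn independently and uniformly from $\Theta'$.

**Assumption 2.** The map $u$ is Lipschitz with constant $L>0$, and $m:=\operatorname{ess\,inf}_\Omega|u|>0$.

## 3 Deep Orthogonal Decomposition and the resulting Reduced Order Model

### 3.1 Neural Networks

We follow the conventions of [6, 8]. The activation is $\rho(\tau)=\max(\tau,0)$, each layer may read all earlier layers, and the last layer is affine. The *active weights* are the nonzero entries of the matrices and biases.

### 3.2 DOD-DL-ROM

**Definition 1 (DOD-DL-ROM).** A DOD-DL-ROM is a map
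$$\hat u(x,\nu)=\widetilde{\mathbb V}(x)\,\psi(\phi(x,\nu))$$
with the following components.

1. The *inner DOD module* is $\widetilde{\mathbb V}(x)=\mathrm{ORTH}(W(x))\in\mathbb R^{N_A\times N'}$. Each column of $W$ is a root network applied to the output of a common seed network.
2. The *decoder* is a network $\psi:\mathbb R^n\to\mathbb R^{N'}$.
3. The *latent network* is a feed-forward network $\phi:\mathbb R^{p+q+1}\to\mathbb R^n$.

The weight-free unit ORTH orthonormalizes the columns, for instance by Gram–Schmidt. We use only that it is measurable and bounded, and that it fixes matrices with orthonormal columns.

Fix a tolerance $0<\varepsilon<1$, and let $\sigma_1(x)^2\ge\sigma_2(x)^2\ge\cdots$ be the eigenvalues of
$$K(x):=\frac{|\Theta'|}{N_{s_2}}\sum_{\nu\in\mathcal P_2}u(x,\nu)u(x,\nu)^T .$$
As in [8, Section 4.2], the reduced dimension $N'$ is the least positive integer with
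$$\sup_{x\in X}\sum_{k>N'}\sigma_k(x)^2\le\frac{m^2\varepsilon^2}{16\,|X|}.$$

**Definition 2 (Optimal DOD).** An optimal DOD assigns to each $x\in X$ a matrix $S(x)\in\mathbb R^{N_A\times N'}$ whose columns are an orthonormal basis of the span of $N'$ leading eigenvectors of $K(x)$.

We fix one optimal DOD and require no regularity of it. Since $\operatorname{tr}((\mathbb I-SS^T)K)=\sum_{k>N'}\sigma_k^2$, every $x\in X$ satisfies
$$\frac1{N_{s_2}}\sum_{\nu\in\mathcal P_2}\big|u(x,\nu)-S(x)S(x)^Tu(x,\nu)\big|^2\le\eta^2,\qquad \eta:=\frac{m\varepsilon}{4|\Omega|^{1/2}}.\tag{3.1}$$

**Assumption 3 (Perfect Embedding).** For fixed integers $n,s\ge1$ and constants $C_1,C_2>0$, there are maps $\chi_*':\mathbb R^{N'}\to\mathbb R^n$ and $\chi_*\in C^s(\mathbb R^n;\mathbb R^{N'})$ with $|\chi_*'|\le C_1$ and $|D^\alpha\chi_*|\le C_2$ for $|\alpha|\le s$, such that
$$\chi_*(\chi_*'(y))=y\qquad\text{for all }y=S(x)^Tu(x,\nu),\quad (x,\nu)\in\Omega .$$

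## 4 Error and complexity analysis

### 4.1 A decoder with one latent variable

For an integer $k\ge2$, consider the tent map
$$g(\tau):=\rho\Big(\rho(k\tau)+2\sum_{i=1}^{k-1}(-1)^i\rho(k\tau-i)\Big).$$
It maps each interval $[(i-1)/k,\,i/k]$, $1\le i\le k$, affinely onto $[0,1]$. One application of $g$ costs two layers and at most $3k$ weights. Powers of maps will denote iterates, with $g^0$ the identity.

The first lemma is a form of the space-filling property used in [11].

**Lemma 1.** *Let $G=g^b$ with $b\ge1$. For all $w_0,\dots,w_R\in[0,1]$ there is $\tau\in[0,1]$ with*
$$|G^l(\tau)-w_l|\le k^{-b}\quad(0\le l<R),\qquad G^R(\tau)=w_R .$$

A single number can thus carry the index of a small cube exactly, together with approximate values of the monomials in a Taylor polynomial. This gives a decoder that needs no multiplication.

**Lemma 2.** *Let $\chi\in C^s(\mathbb R^n;\mathbb R^{N'})$ satisfy $|D^\alpha\chi|\le B$ for $|\alpha|\le s$. For each $k\ge2$ there is a network $\psi:\mathbb R\to\mathbb R^{N'}$ with at most $c_0$ layers and $c_0N'k^n$ active weights such that every point of $\chi([0,1]^n)$ lies within $c_0Bk^{-s}$ of a point of $\psi([0,1])$. The constant $c_0$ depends only on $n$ and $s$.*

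Both lemmas are proved in Appendix A.

### 4.2 Complexity Bounds

**Theorem 3.** *Let Assumptions 1–3 hold and let $0<\varepsilon,\delta<1$. There are a threshold $N_0(\delta,\varepsilon)$ and a constant $c=c(\Theta,\Theta',T,L,m,C_1,C_2,p,q,n,s)$ with the following property. If $N_{s_2}>N_0$, then with probability greater than $1-\delta$ there is a DOD-DL-ROM $\hat u$ with*
$$\mathcal E_R(\hat u)<\varepsilon .$$
*Each of its networks has at most $c$ layers, and the numbers of active weights are at most*

1. *$c\,N_AN'\varepsilon^{-(p+1)}$ for the inner DOD module,*
2. *$c\,N'\varepsilon^{-n/s}$ for the decoder,*
3. *$c\,\varepsilon^{-(p+q+1)}$ for the latent network.*

*In particular, $c$ is independent of $N_h$ and $N'$. The architecture depends on the sample only through $N'$.*

*Proof.* **Step 1: cells and samples.** Take grids of open cubes of side length $\eta/(L\sqrt{p+q+1})$ in $\mathbb R^{p+1}$ and $\mathbb R^q$. Let $Q_1,\dots,Q_I$ and $Q_1',\dots,Q_J'$ be the cubes that meet $X$ and $\Theta'$, respectively, in a set of positive measure. Then
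$$I\le c\,\varepsilon^{-(p+1)},\qquad J\le c\,\varepsilon^{-q}.$$
Put $X_i=X\cap Q_i$ and $Y_j=\Theta'\cap Q_j'$. The cells $X_i\times Y_j$ partition $\Omega$ up to a null set, and two values of $u$ on the same cell differ by at most $\eta$.

Let $\pi_j=|Y_j|/|\Theta'|$. The number $Z_j$ of samples in $Y_j$ has mean $N_{s_2}\pi_j$ and variance at most $N_{s_2}\pi_j$. Chebyshev's inequality gives
$$\mathbb P\big[Z_j<\tfrac12N_{s_2}\pi_j\big]\le\frac4{N_{s_2}\pi_j}.$$
Hence, for $N_{s_2}>N_0:=4\delta^{-1}\sum_j\pi_j^{-1}$, the event
$$Z_j\ge\tfrac12N_{s_2}\pi_j\quad\text{for all }j\tag{4.1}$$
has probability greater than $1-\delta$. Fix a sample in this event. The rest of the proof is deterministic.

**Step 2: a piecewise constant model.** Pick $x_i\in X_i$ and put $S_i=S(x_i)$. Among the samples $\nu\in Y_j$, let $\nu_{ij}$ minimize the residual $|u(x_i,\nu)-S_iS_i^Tu(x_i,\nu)|$. Call the minimum $r_{ij}$, and put $y_{ij}=S_i^Tu(x_i,\nu_{ij})$. By (4.1), minimality and (3.1),
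$$\sum_j\pi_jr_{ij}^2\le\frac2{N_{s_2}}\sum_jZ_jr_{ij}^2\le2\eta^2\qquad\text{for every }i.\tag{4.2}$$

By Assumption 3, every $y_{ij}$ lies in $\chi([0,1]^n)$, where $\chi(z):=\chi_*(C_1(2z-\mathbf 1))$. Apply Lemma 2 with $B=C_2(1+2C_1)^s$ and $k=1+\lceil(c_0B/\eta)^{1/s}\rceil$. This gives a decoder $\psi$ of the claimed size and codes $\tau_{ij}\in[0,1]$ with $|y_{ij}-\psi(\tau_{ij})|\le\eta$.

Define $\bar u:=S_i\psi(\tau_{ij})$ on $X_i\times Y_j$. On this cell,
$$|u-\bar u|\le|u-u(x_i,\nu_{ij})|+r_{ij}+|S_i(y_{ij}-\psi(\tau_{ij}))|\le2\eta+r_{ij}.$$
The triangle inequality in $L^2(\Omega)$ and (4.2) now yield
$$\mathcal E_R(\bar u)\le\frac{|\Omega|^{1/2}}m\,(2+\sqrt2)\,\eta=\frac{2+\sqrt2}4\,\varepsilon<\varepsilon.\tag{4.3}$$

**Step 3: the tables as networks.** For a cube $Q=\prod_{l=1}^D(a_l,b_l)$ and $\lambda>0$, let
$$\beta_Q^\lambda(\xi):=\rho\Big(1-\lambda\sum_{l=1}^D\big(\rho(a_l-\xi_l)+\rho(\xi_l-b_l)\big)\Big)\in[0,1].$$
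This costs two layers and at most $6D+1$ weights. It equals $1$ on $Q$, and at each point outside $\overline Q$ it vanishes for all large $\lambda$. Set
$$\widetilde{\mathbb V}_\lambda(x):=\mathrm{ORTH}\Big(\sum_i\beta^\lambda_{Q_i}(x)\,S_i\Big),\qquad \phi_\lambda(x,\nu):=\sum_{i,j}\beta^\lambda_{Q_i\times Q_j'}(x,\nu)\,\tau_{ij}.$$

The first map is an inner DOD module with seed $(\beta_{Q_i}^\lambda)_i$ and linear roots. It has at most $cN_AN'I$ weights, even if each root receives its own copy of the seed. The second map has at most $cIJ$ weights. To obtain latent dimension $n$, we append $n-1$ zero outputs, which the decoder ignores. Both networks have bounded depth, so all size bounds hold for every $\lambda$.

Let $\hat u_\lambda=\widetilde{\mathbb V}_\lambda\,\psi(\phi_\lambda)$. An open grid cube is disjoint from the closures of the others, and $\mathrm{ORTH}(S_i)=S_i$. At each point of each cell we therefore have $\hat u_\lambda=\bar u$ for all large $\lambda$. Moreover, $\hat u_\lambda$ is bounded uniformly in $\lambda$, because ORTH is bounded, $0\le\phi_\lambda\le IJ$, and $\psi$ is continuous. Dominated convergence gives $\mathcal E_R(\hat u_\lambda)\to\mathcal E_R(\bar u)$. By (4.3), any sufficiently large $\lambda$ completes the proof. $\square$

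**Remark 1.** If the second table stores $y_{ij}$ instead of $\tau_{ij}$, then neither the decoder nor Assumption 3 is needed. That table has at most $cN'\varepsilon^{-(p+q+1)}$ weights. This proves the companion bound for the DOD+DFNN [8, Theorem 6], again without regularity of $S$.

### 4.3 Comparison with the original statement

In [8, Theorem 5], each network has at most $c\log(\varepsilon^{-1})$ layers, and the three weight bounds are
$$cN_AN'\varepsilon^{-(p+1)}\log(\varepsilon^{-1}),\qquad cN'\varepsilon^{-n/(s-1)}\log(\varepsilon^{-1}),\qquad cn\,\varepsilon^{-(p+q+1)}\log(\varepsilon^{-1}).$$
These expressions vanish as $\varepsilon\to1$, so they are to be read for $\varepsilon\le1/2$, say. Theorem 3 implies all of them. It uses neither the Lipschitz continuity of $S$ [8, Assumption 6] nor any smoothness of the encoder $\chi_*'$. We have made explicit three points that are implicit in [8].

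**Sampling.** The uniform law is the one under which the sums in [8] converge to the Lebesgue integrals used there. It is stated explicitly in [4].

**Dependence on $m$.** The list of arguments of $c$ in [8] omits $m$, although the proof there uses tolerances proportional to $m\varepsilon$. This dependence cannot be avoided. For $u=\kappa^{-1}(1,\sin\kappa\nu,0,\dots,0)$ on $\Theta'=[0,1]$, all other constants stay bounded as $\kappa\to\infty$. For fixed $x$, a model of bounded size is piecewise affine in $\nu$ with boundedly many pieces. Its relative error therefore exceeds a positive absolute constant for large $\kappa$.

**The embedding.** Assumption 4 of [8] is written for POD coefficients. In [8, Section 4.2] it is transferred to a pair $\chi_*,\chi_*'$ in dimension $N'$, which the proof applies to the DOD coefficients on all of $\Omega$. This is our Assumption 3.

One may take these coefficients with respect to the optimal DOD or the network DOD. Our proof covers both, since it uses the embedding only at the vectors $y_{ij}$, and $\widetilde{\mathbb V}_\lambda(x_i)=S_i$ for all large $\lambda$. In fact, the embedding serves only to keep the depth of the decoder independent of $N'$.

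**Proposition 4.** *Fix any $n,s\ge1$. Without Assumption 3, Theorem 3 remains true, except that the decoder has at most $cN'$ layers.*

The proof is in Appendix A. Since $N'\le N_h$, the bounds of [8, Theorem 5] thus follow from Assumptions 1 and 2 alone when $\varepsilon\le e^{-N_h}$. They follow for all $\varepsilon\le 1/2$ if $c$ may depend on $N_h$.

## 5 Conclusion

We have derived the complexity bound for the DOD-DL-ROM from a count of samples in grid cells, two look-up tables and one explicit decoder. The regularity of the optimal DOD plays no role in it.

Like the original theorem, the result concerns existence and the number of weights. It does not control their magnitude or precision, and it does not assert that training finds them. The faster rates considered in [8, Proposition 7] rest on higher smoothness of the optimal DOD. It would be interesting to know whether that hypothesis can also be replaced by smoothness of the solution.

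## Appendix A: Proofs of the auxiliary statements

*Proof of Lemma 1.* By induction on $b$, the map $G$ sends each of the $k^b$ grid intervals of length $k^{-b}$ in $[0,1]$ onto $[0,1]$. Put $\tau_R=w_R$. For $l=R-1,\dots,0$, choose $\tau_l$ in a grid interval containing $w_l$ such that $G(\tau_l)=\tau_{l+1}$. Then take $\tau=\tau_0$. $\square$

*Proof of Lemma 2.* Divide $[0,1]^n$ into cubes of side $1/k$ with lower corners $a_1,\dots,a_{k^n}$. Let $\alpha_0,\dots,\alpha_{R-1}$ be the multi-indices of order less than $s$. Put $v_{jl}=D^{\alpha_l}\chi(a_j)/\alpha_l!$, so that $|v_{jl}|\le B$. With $G=g^s$, define
$$\psi(\tau):=\sum_{j=1}^{k^n}\sum_{l=0}^{R-1}\rho\Big(G^l(\tau)-\big|k^nG^R(\tau)-j\big|\Big)\,v_{jl}.$$
The iterates of $G$ cost $2sR$ layers and at most $3sRk$ weights. Three more layers compute the absolute values $|\xi|=\rho(\xi)+\rho(-\xi)$, the outer activations and the sum. They use at most $(4+3R+RN')k^n$ weights. Since $R$ depends only on $n$ and $s$, the size is as claimed.

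Now let $z$ lie in the cube with lower corner $a_j$. Choose $\tau$ by Lemma 1 for the values
$$w_l=(z-a_j)^{\alpha_l}\in[0,1]\quad(l<R),\qquad w_R=j/k^n .$$
Then $k^nG^R(\tau)=j$ exactly. Since $0\le G^l(\tau)\le1$, the terms of all other cubes vanish, and $\psi(\tau)=\sum_{l<R}G^l(\tau)v_{jl}$. Taylor's formula with integral remainder gives
$$|\chi(z)-\psi(\tau)|\le\Big|\chi(z)-\sum_{l<R}w_lv_{jl}\Big|+B\sum_{l<R}|w_l-G^l(\tau)|\le\Big(\frac{n^s}{s!}+R\Big)Bk^{-s}.\qquad\square$$

*Proof of Proposition 4.* Only the choice of $\psi$ and $\tau_{ij}$ in Step 2 changes. Almost surely, every sample lies in some $Y_j$. For any $x$, the snapshots at one point of each $Y_j$ then span a space within distance $\eta$ of all sampled snapshots. Leading eigenvectors minimize the mean squared residual, so $N'\le J\le c\,\varepsilon^{-q}$. Also $|y_{ij}|\le\bar M:=m+L\operatorname{diam}\Omega$.

Let $k=\lceil2\varepsilon^{-n/s}\rceil$. Since $k^{-b}\le2^{-b}\varepsilon^{bn/s}$, there is an integer $1\le b\le c$ with $2\bar M\sqrt J\,k^{-b}\le\eta$. With $G=g^b$, set
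$$\psi(\tau):=\bar M\,\big(2G^l(\tau)-1\big)_{l=0}^{N'-1}.$$
By Lemma 1, the curve $\psi([0,1])$ passes within $\eta$ of every point of $[-\bar M,\bar M]^{N'}$, and hence of every $y_{ij}$. This network has at most $2bN'$ layers and at most $(3bk+2)N'\le cN'\varepsilon^{-n/s}$ weights. $\square$
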